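\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\oo}{\mathbf{o}}
\newcommand{\Ot}{\widetilde{O}}

\title{Computing a Best Response in Any Network against Maximum Disruption and All Convex Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Network Formation Game with Attack and Immunisation of Goyal et al.\ \cite{Goyal}, players buy links and protection, and an adversary then destroys one vulnerable region. Friedrich et al.\ \cite{Friedrich} computed best responses in polynomial time against the maximum carnage and random attack adversaries. \`Alvarez and Messegu\'e \cite{AM} did so against the maximum disruption adversary when the network is connected before the responding player buys any link. They left the general case open.

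We solve the general case, and we do so for a whole class of adversaries. An $f$-opponent minimises the sum of $f(|K|)$ over the components $K$ that survive the attack, where $f\geq 0$ and $f(0)=0$. Maximum disruption is the case $f(x)=x^2$. We show that for every convex $f$ and every network a best response can be computed in strongly polynomial time, even when the values of $f$ are part of the input and written in binary. Convexity cannot simply be dropped: for $f(x)=x^\gamma$, with any fixed rational $0<\gamma<1$, the problem is NP-hard.
\end{abstract}

\section{Introduction}

A link in a network gives access to other agents, but it also exposes its endpoints to whatever spreads along it. Goyal et al.\ \cite{Goyal} model this tension by adding an adversary to the reachability game of Bala and Goyal \cite{Bala}. Each of $n$ players chooses which links to pay for and whether to pay for immunisation. The adversary sees the result and destroys a \emph{vulnerable region}, that is, a maximal connected set of non-immunised players. A player earns the expected number of players that she can still reach, minus her expenses.

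A player has exponentially many strategies, so it is not clear that she can find a best one, or that an equilibrium can be recognised efficiently. The question is most delicate for the \emph{maximum disruption} adversary, who minimises the social welfare after the attack. Against this adversary a single new link can move the attack to a distant part of the network.

\medskip
\noindent
{\bf Related results}.
Friedrich et al.\ \cite{Friedrich} gave best response algorithms with worst-case running time $O(n^5)$ for the \emph{maximum carnage} adversary and $O(n^6)$ for the \emph{random attack} adversary. The work closest to ours is that of \`Alvarez and Messegu\'e \cite{AM}. They gave a polynomial time algorithm for maximum disruption, assuming that the links of the other players already form a connected network, and they expected that this assumption could be removed. Their dynamic programme enumerates the possible values of the adversary's objective, which for maximum disruption are integers of size at most $n^2$.

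Doubez, Lenzner and Wunderlich \cite{DLW} later introduced the \emph{$f$-opponents}. Given a non-negative function $f$ with $f(0)=0$, such an opponent minimises $\sum_K f(|K|)$ over the surviving components $K$. They proved optimal welfare bounds for a family of strictly convex $f$, the super-quadratic disruptors. We know of no earlier best response algorithm for this family beyond the case treated in \cite{AM}.

\medskip
\noindent
{\bf Our Contribution}.
Our main result, Theorem \ref{thm:main}, removes both restrictions of \cite{AM}. On an arbitrary network, and against the $f$-opponent for an arbitrary convex $f$, a best response can be computed with $\Ot(n^9)$ arithmetic operations and comparisons. Here $\Ot$ hides factors polylogarithmic in $n$. The bound does not depend on the size of the values of $f$. It therefore covers all super-quadratic disruptors, including those whose objective takes exponentially many values.

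For maximum disruption the bound improves to $\Ot(n^7)$, and to $\Ot(n^6)$ in the connected case. For maximum carnage and random attack it improves to $\Ot(n^5)$. In the other direction, Theorem \ref{thm:hard} shows that the problem is NP-hard for $f(x)=x^\gamma$ with any fixed rational $0<\gamma<1$, already in the connected case.

The algorithm rests on three ideas.

\begin{enumerate}
\item We subtract a common quantity from the adversary's objective. Once the size of the responding player's component is fixed, the resulting \emph{reduced delta value} of a region not containing her depends only on her links into one component.

\item We never enumerate the adversary's optimal value. To test whether a benefit $\lambda$ is attainable, we give each strategy a \emph{signature}. Signatures are totally ordered and are sums over the regions, and their addition respects the order. Hence one best signature for each subtree and each number of links is enough.

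\item Combining subtrees is a knapsack problem in which the values of $f$ may be huge. We index its table by signatures, of which only polynomially many occur, and we store only the two extreme sums of values of $f$.
\end{enumerate}

Several tools are borrowed. Meta-graphs, meta-trees and the exchange of a link for one to an immunised node come from \cite{Friedrich,AM}. Delta values and their locality in the meta-tree come from \cite{AM}. Testing a ratio $P/W$ through the sign of $P-\lambda W$ is classical \cite{Dinkelbach,Megiddo}. The addition of signatures is the addition of leading terms of power series, as in Parker's exploded semiring \cite{Parker}. We prove the properties that we need and do not rely on the theorems of these papers.

\medskip
\noindent
{\bf Organisation of the paper}.
Section 2 presents the model and narrows down the strategies to be examined. Section 3 defines signatures and splits them over the components of the network. Section 4 gives recurrences for the best signatures. Section 5 evaluates these recurrences and proves the main theorem. Section 6 contains the hardness result.

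\section{Best Response Strategies against an $f$-Opponent}

Let $N$ be a set of $n$ players. Fix $u\in N$ and the strategies of all the other players. A \emph{strategy} of $u$ is a pair $(S,i)$. The set $S\subseteq N\setminus\{u\}$ lists the players to whom she buys a link, at price $\alpha>0$ each. The value $i\in\{0,1\}$ says whether she buys immunisation, at price $\beta>0$. The links of all the players form an undirected graph $G(S,i)$. We call $G(\emptyset,0)$ the \emph{initial network}. Non-immunised players are \emph{vulnerable}, and the components of the subgraph that they induce are the \emph{regions}.

Let $f:\{0,\dots,n\}\to\mathbb{R}_{\geq 0}$ satisfy $f(0)=0$. For a graph $J$ put $F(J)=\sum_K f(|K|)$, where $K$ runs over the components of $J$. The \emph{delta value} of a region $R$ is
\[
\Delta(R)=F(G(S,i)-R).
\]
The \emph{attack set} $A$ consists of the regions of minimum delta value. The $f$-opponent destroys one region $R\in A$, chosen with probability proportional to a weight $w(R)$. Two conventions are in use, and we treat both. The \emph{region rule} $w(R)=1$ picks a region of $A$ uniformly, as in \cite{Goyal,DLW}. The \emph{node rule} $w(R)=|R|$ picks a node of these regions uniformly, as in the definition of the game in \cite{AM}.

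Let $p(R)$ be the size of the component of $u$ in $G(S,i)-R$, with $p(R)=0$ if $u\in R$. The \emph{benefit} and the \emph{utility} of $u$ are
\begin{equation}\label{eq:benefit}
b(S,i)=\frac{\sum_{R\in A}w(R)p(R)}{\sum_{R\in A}w(R)},
\qquad
U(S,i)=b(S,i)-\alpha|S|-i\beta .
\end{equation}
If there is no region then there is no attack, and the benefit is the size of the component of $u$. A \emph{best response} (BR) is a strategy of maximum utility.

Maximum disruption is the case $f(x)=x^2$, because each player of a surviving component $K$ receives $|K|$ and the expenses do not depend on the attack. Maximum carnage is $f(x)=x$. Random attack is $f=0$ with the node rule.

We call $f$ \emph{convex} if the differences $f(x)-f(x-1)$ are non-decreasing. In Sections 2--5 we assume that $f$ is convex. The differences are then non-negative, since the first one is $f(1)$. It follows that $f$ is non-decreasing and that
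\begin{equation}\label{eq:convex}
f(a)+f(a')\leq f(a+a'),
\qquad
f(a-1)<f(a)\ \text{ whenever } f(a)>0 .
\end{equation}

\begin{lemma}\label{lem:delete}
Let $J$ be a graph with at most $n$ nodes and let $X$ be a set of its nodes. Then $F(J-X)\leq F(J)$. The inequality is strict if $X$ meets a component $K$ with $f(|K|)>0$.
\end{lemma}

\begin{proof}
Deleting one node of $K$ replaces $K$ by components of total size $|K|-1$. By \eqref{eq:convex} they contribute at most $f(|K|-1)$. This is at most $f(|K|)$, and it is smaller if $f(|K|)>0$. Now delete the nodes of $X$ one at a time. For the strict inequality, begin with a node of $X\cap K$.
\end{proof}

\subsection{The Meta-Graph and Its Markings}

Let $H=G(S,i)-u$. This graph does not depend on the strategy of $u$. Its \emph{meta-nodes} are the components of the subgraph induced by its vulnerable nodes, together with the components of the subgraph induced by its immunised nodes. Contracting every meta-node gives the \emph{meta-graph}.

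A meta-node is \emph{marked} if it contains a neighbour of $u$. Let $\Lambda$ be the set of meta-nodes that contain a player who buys a link to $u$. A \emph{marking} is a set $\Gamma\supseteq\Lambda$ of meta-nodes. The marked meta-nodes of any strategy form a marking.

If $i=1$, the regions are the vulnerable meta-nodes. If $i=0$, they are the unmarked vulnerable meta-nodes and one further region $Z$, formed by $u$ and all the marked vulnerable meta-nodes. Every meta-node is connected, and an attack destroys either all of it or none of it. So the regions and the values $\Delta(R)$ and $p(R)$ depend only on $(\Gamma,i)$, and we may write $b(\Gamma,i)$. The cheapest way to obtain $\Gamma$ is to buy one link to each meta-node of $\Gamma\setminus\Lambda$. Our task is therefore to maximise
\[
b(\Gamma,i)-\alpha(|\Gamma|-|\Lambda|)-i\beta .
\]

A component $C$ of $H$ is \emph{active} if it contains a marked meta-node. It is \emph{fully vulnerable} if it has no immunised node, in which case it is a single meta-node. Put
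\[
M(\Gamma)=1+\sum_{C\text{ active}}|C|,
\qquad
Q(\Gamma)=\sum_{C\text{ inactive}}f(|C|).
\]
Thus $M(\Gamma)$ is the size of the component of $u$ before the attack.

\begin{definition}
The \emph{reduced delta value} of a region $R$ is $\delta(R)=\Delta(R)-Q(\Gamma)$.
\end{definition}

The attack set is also the set of regions that minimise $\delta$. For a meta-node $R$ in a component $C$ of $H$, we call the components of $C-R$ the \emph{pieces} of $R$. A piece is \emph{marked} if it contains a marked meta-node.

\begin{lemma}\label{lem:local}
Let $M=M(\Gamma)$, and let $R$ be a region contained in a component $C$ of $H$.

(i) If $C$ is inactive, then $p(R)=M$ and $\delta(R)=f(M)-f(|C|)+F(C-R)$.

(ii) If $C$ is active, put $s=\sum|K|$ and $y=\sum f(|K|)$, both over the unmarked pieces $K$ of $R$. Then $p(R)=M-|R|-s$ and $\delta(R)=f(p(R))+y$.

\noindent Moreover, if $i=0$ then $p(Z)=0$ and $\delta(Z)=\sum_{C\text{ active}}F(C-Z)\geq0$.
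\end{lemma}

\begin{proof}
In (i) the attack replaces $C$ by the pieces of $R$ and changes no other component. In (ii) the marked pieces and the other active components stay joined to $u$. Each unmarked piece becomes a separate component, and the inactive components contribute $Q(\Gamma)$. Finally, deleting $Z$ removes $u$ and leaves the inactive components intact.
\end{proof}

\subsection{The Meta-Trees}

Let $C$ be a component of $H$. A \emph{block} of $C$ is a bridge or a maximal $2$-connected subgraph of the meta-graph of $C$.

\begin{definition}
The vertices of the \emph{meta-tree} $T_C$ are the meta-nodes and the blocks of $C$. Each block is adjacent to the meta-nodes that it contains. The root $r_C$ is a meta-node, chosen in $\Lambda$ if $C$ contains a member of $\Lambda$.
\end{definition}

We use the standard properties of the block decomposition. The graph $T_C$ is a tree with fewer than $2|C|$ vertices, and its leaves are meta-nodes. Two meta-nodes lie in the same piece of a meta-node $R$ exactly when they lie in the same component of $T_C-R$.

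For a vertex $v$, let $v_1,\dots,v_d$ be its children and $T(v)$ its subtree. Let $n_v\geq1$ be the number of players in the meta-nodes that are vertices of $T(v)$. A meta-node $v$ has one piece of size $n_{v_j}$ for each child. If $v\neq r_C$, it also has an \emph{outer piece} of size $|C|-n_v$.

\subsection{Narrowing Down the Candidate Strategies}

The region $Z$ needs special care, since it can contain many meta-nodes of one component. The meta-tree does not describe the effect of deleting them all together.

A vulnerable meta-node is \emph{avoidable} if it is not in $\Lambda$ and is not a whole component of $H$. A marking is \emph{normal} if it contains no avoidable meta-node.

\begin{lemma}\label{lem:swap}
Let $i=0$ and let $\Gamma$ contain an avoidable meta-node $R$. Let $I$ be an immunised meta-node adjacent to $R$, and put $\Gamma'=(\Gamma\setminus\{R\})\cup\{I\}$. If the node rule is used, or if $\delta(Z)>0$ under $\Gamma$, then $b(\Gamma',0)\geq b(\Gamma,0)$.
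\end{lemma}

\begin{proof}
Let $G$ and $G'$ be networks for $\Gamma$ and $\Gamma'$ that differ only in links between $u$ and $R\cup I$. Primes refer to $G'$. The region $Z$ of $G$ splits into the two regions $Z'=Z\setminus R$ and $R$ of $G'$, and the other regions stay the same. When one of these other regions is attacked, the connected set $R\cup I$ survives and is joined to $u$ in both networks. So their values of $\Delta$ and $p$ do not change. Since $G'-Z=G-Z$, Lemma \ref{lem:delete} gives
\begin{equation}\label{eq:split}
\Delta'(Z')\geq\Delta(Z),\qquad \Delta'(R)\geq\Delta(Z).
\end{equation}

Put $A_0=A\setminus\{Z\}$. If $A_0=\emptyset$, then $b(\Gamma,0)=0$ and there is nothing to prove. If $Z\notin A$, then $A'=A$ by \eqref{eq:split} and the two benefits are equal. In the remaining case $A=A_0\cup\{Z\}$, and $A'=A_0\cup A_1$ for some $A_1\subseteq\{Z',R\}$. The numerator in \eqref{eq:benefit} does not decrease, because $p(Z)=0$. It is therefore enough to show that $A_1$ has total weight at most $w(Z)$.

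Under the node rule this holds because $|Z'|+|R|=|Z|$. Under the region rule we are given that $\delta(Z)>0$. By Lemma \ref{lem:local}, some component $K$ of $G-Z$ lies in an active component of $H$ and has $f(|K|)>0$. It is adjacent to $Z$ in $G$, and hence to $Z'$ or to $R$ in $G'$.

If $K$ is adjacent to $Z'$, then the component of $G'-R$ that contains $Z'$ also contains $K$, so $f$ is positive at its size. Lemma \ref{lem:delete} gives $\Delta'(R)>\Delta(Z)$. If $K$ is adjacent to $R$, then in the same way $\Delta'(Z')>\Delta(Z)$. In both cases $|A_1|\leq 1=w(Z)$.
\end{proof}

Let $Z_0$ be the union of the vulnerable meta-nodes of $\Lambda$ that are not whole components of $H$. For a normal marking, $Z$ consists of $u$, the set $Z_0$, and the active fully vulnerable components.

We shall search for a best response in three \emph{scenarios}. Each one fixes $i$, a family of \emph{admissible} markings, and a number $g(C)$ for every component $C$ of $H$.

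\begin{itemize}
\item[(a)] Here $i=1$, every marking is admissible, and $g=0$.

\item[(b)] Here $i=0$ and the normal markings are admissible. We put $g(C)=0$ if $C$ is fully vulnerable, and $g(C)=F(C-Z_0)$ otherwise.

\item[(c)] This scenario is used only under the region rule. Here $i=0$, every marking is admissible, and $g=0$.
\end{itemize}

We call the members of $\Lambda$ \emph{forced}. In scenario (b) we call the avoidable meta-nodes \emph{forbidden}; in (a) and (c) nothing is forbidden.

For $i=0$, let the \emph{estimated benefit} $b^*(\Gamma)$ be the value of \eqref{eq:benefit} when the attack set is computed with $\delta(Z)$ replaced by $\sum_{C\text{ active}}g(C)$. For $i=1$ put $b^*(\Gamma)=b(\Gamma,1)$.

\begin{proposition}\label{prop:scenarios}
Choose a scenario and an admissible marking $\Gamma$ that together maximise $b^*(\Gamma)-\alpha(|\Gamma|-|\Lambda|)-i\beta$. Then $(\Gamma,i)$ gives a best response.
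\end{proposition}

\begin{proof}
In (a) and (b) we have $b^*=b$. In (c) the value $\delta(Z)$ is lowered to $0$. This leaves the attack set unchanged, adds $Z$ to it, or replaces it by $\{Z\}$. Since $p(Z)=0$, we get $b^*\leq b$, with equality if $\delta(Z)=0$. So no utility is overestimated.

It remains to find a best response that is admissible and estimated exactly. Take any best response. If $i=1$, it is covered by (a). If $i=0$, apply Lemma \ref{lem:swap} for as long as possible; the neighbour $I$ exists because $R$ is not a whole component. Each step removes an avoidable meta-node and does not increase $|\Gamma|$, so the process ends at a best response. Either its marking is normal, or the region rule is used and $\delta(Z)=0$. These cases are covered by (b) and (c).
\end{proof}

\begin{remark}
In the connected case, \cite{AM} restricts all links to immunised nodes. This is not possible in scenario (a), because $u$ may want to offer the adversary a decoy (compare Example 1 of \cite{DLW}). Take $f(x)=x^2$, $\alpha=6$ and $\beta=1$. Two vulnerable players each buy a link to $u$ and a link to their own path of six immunised players. A separate component consists of a vulnerable path $R$ of five players and one immunised player $v$.

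If $u$ stays vulnerable, she is destroyed. If she is immunised, her benefit is $8$ with no link or with one link inside her own component. It is $14$ with a link to $v$, and $15$ with a link to $R$. Two or more links cost at least $12$ and give a benefit of at most $20$. So every best response buys a single link, to $R$, which is then destroyed with certainty.
\end{remark}

\section{Signatures: A Top-Down Characterisation}

The benefit is an average over a set that itself depends on the strategy. In this section we replace it by a sum over all the regions.

\subsection{Adding and Comparing Signatures}

\begin{definition}
A \emph{signature} is a pair $(\delta,c)\in\mathbb{R}^2$ or the pair $\oo=(\infty,0)$. Signatures are added by the rule
\[
(\delta,c)\oplus(\delta',c')=
\begin{cases}
(\delta,c) & \text{if }\delta<\delta',\\
(\delta,c+c') & \text{if }\delta=\delta',\\
(\delta',c') & \text{if }\delta>\delta'.
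\end{cases}
\]
A signature $(\delta,c)\neq\oo$ is \emph{good} if $c\geq0$ and \emph{bad} if $c<0$. The total order $\preceq$ is defined as follows.

(i) Bad signatures are below $\oo$, and good signatures are above $\oo$.

(ii) Signatures with the same $\delta$ are ordered by $c$.

(iii) Of two good signatures, the one with smaller $\delta$ is larger. Of two bad signatures, the one with smaller $\delta$ is smaller.
\end{definition}

One may think of $(\delta,c)$ as $c\,\varepsilon^{\delta}$ for a very small $\varepsilon>0$. A sum of signatures records the least $\delta$ and the total of the coefficients at that $\delta$. Hence $\oplus$ is associative and commutative, with neutral element $\oo$. All maxima of signatures refer to $\preceq$.

\begin{lemma}\label{lem:order}
If $x\preceq x'$, then $x\oplus z\preceq x'\oplus z$ for every signature $z$.
\end{lemma}

\begin{proof}
We may assume that $z=(\eta,a)\neq\oo$. The signatures $(\delta,c)$ fall into five consecutive intervals of the order. From lowest to highest they are:
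\begin{enumerate}
\item the bad ones with $\delta<\eta$;
\item the bad ones with $\delta=\eta$;
\item all those with $\delta>\eta$, including $\oo$;
\item the good ones with $\delta=\eta$;
\item the good ones with $\delta<\eta$.
\end{enumerate}
Adding $z$ fixes every element of intervals 1 and 5. It sends an element of the other three intervals to $(\eta,a+\tilde c)$, where $\tilde c=c$ on intervals 2 and 4, and $\tilde c=0$ on interval 3. The number $\tilde c$ is non-decreasing along intervals 2--4. Finally, every signature with first coordinate $\eta$ lies between intervals 1 and 5.
\end{proof}

\subsection{A Formula for the Signature of a Marking}

Fix a scenario and a number $\lambda\geq0$. The \emph{signature} of an admissible marking $\Gamma$ is
\[
\sigma(\Gamma)=\bigoplus_{R\text{ region}}\bigl(\delta(R),\ w(R)(p(R)-\lambda)\bigr),
\]
where, as in the definition of $b^*$, the value $\delta(Z)$ is replaced by $\sum_{C\text{ active}}g(C)$.

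\begin{proposition}\label{prop:test}
If there is at least one region, then $b^*(\Gamma)\geq\lambda$ if and only if $\sigma(\Gamma)\succ\oo$.
\end{proposition}

\begin{proof}
Let $A$ be the attack set used for $b^*$. The first coordinate of $\sigma(\Gamma)$ is finite. The second is
\[
\sum_{R\in A}w(R)(p(R)-\lambda)=(b^*(\Gamma)-\lambda)\sum_{R\in A}w(R). \qedhere
\]
\end{proof}

So a family of markings contains one with $b^*\geq\lambda$ exactly when its largest signature is good. It does not matter that $Q(\Gamma)$ varies within the family.

Now fix also $M\in\{1,\dots,n\}$. For a vertex $v$ of a meta-tree and $e\in\{0,1\}$, we define a \emph{term} $t_v(e,s,y)$. Here $e$ says whether $v$ is marked, and $s,y$ play the same role as in Lemma \ref{lem:local}(ii). If $v$ is a vulnerable meta-node and $(i,e)\neq(0,1)$, then
\[
t_v(e,s,y)=\bigl(f(M-|v|-s)+y,\ \ w(v)(M-|v|-s-\lambda)\bigr).
\]
In every other case $v$ is not a region, and $t_v(e,s,y)=\oo$.

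Let $C$ be a component of $H$ with $|C|<M$, and let $X$ be a non-empty set of its meta-nodes. For a vulnerable meta-node $R\subseteq C$, put $\tau(R,X)=t_R(e,s,y)$, where $e=1$ if and only if $R\in X$, and $s=\sum|K|$ and $y=\sum f(|K|)$ are taken over the pieces $K$ of $R$ that contain no member of $X$. Here and below $|R|+s\leq|C|$, so the argument of $f$ lies in $\{1,\dots,n\}$. Define
\[
\sigma_C(X)=\bigoplus_R\tau(R,X).
\]
For a component $C$ of any size, define also
\[
\sigma_C(\emptyset)=\bigoplus_R\bigl(f(M)-f(|C|)+F(C-R),\ w(R)(M-\lambda)\bigr).
\]
Both sums run over the vulnerable meta-nodes of $C$.

The region $Z$ is accounted for by
\[
\zeta(m,y)=
\begin{cases}
\oo & \text{if } i=1,\\
(y,\,-\lambda) & \text{if $i=0$, under the region rule},\\
(y,\,-\lambda(1+|Z_0|+m)) & \text{if $i=0$, under the node rule}.
\end{cases}
\]

\begin{proposition}\label{prop:formula}
Let $\Gamma$ be admissible with $M(\Gamma)=M$, and let $\Gamma_C$ be its part in the component $C$. Let $m$ be the total size of the active fully vulnerable components. Then
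\[
\sigma(\Gamma)=\bigoplus_C\sigma_C(\Gamma_C)\ \oplus\ \zeta\Bigl(m,\sum_{C\text{ active}}g(C)\Bigr).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:local}, the regions inside $C$ contribute $\sigma_C(\Gamma_C)$. If $i=0$, the one remaining region is $Z$, with $p(Z)=0$. Its weight is $1$ under the region rule. Under the node rule we are in scenario (b), so its weight is $|Z|=1+|Z_0|+m$.
\end{proof}

\section{Best Restricted Signatures: A Bottom-Up Characterisation}

The scenario, $\lambda$ and $M$ remain fixed. A set of meta-nodes of a subtree is \emph{admissible in} that subtree if it contains all the forced and none of the forbidden meta-nodes of the subtree. Our goal is to compute
\[
E[C,k]=\max\{\sigma_C(X): X\text{ admissible in }T_C,\ |X|=k\}.
\]
A maximum over an empty family is left undefined, and undefined entries are never used. The entry $E[C,0]$ equals $\sigma_C(\emptyset)$ if $C$ has no forced meta-node, and it is undefined otherwise. If $|C|\geq M$, then $C$ cannot be active, and we leave $E[C,k]$ undefined for $k\geq1$. In the rest of this section $|C|<M$.

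\subsection{Restricted Signatures on the Subtrees}

\begin{definition}
Let $X$ be a possibly empty set of meta-nodes of $T(v)$, and put $X_j=X\cap T(v_j)$. Let $e=1$ if $v\in X$ and $e=0$ otherwise, and let
\[
s=\sum_{j:X_j=\emptyset}n_{v_j},\qquad y=\sum_{j:X_j=\emptyset}f(n_{v_j}).
\]
The \emph{restricted signature} of $X$ is defined recursively by
\begin{equation}\label{eq:restricted}
\sigma_v(X)=t_v(e,s,y)\oplus\bigoplus_{j=1}^d\sigma_{v_j}(X_j).
\end{equation}
We let $D[v,k]$ be the maximum of $\sigma_v(X)$ over the sets $X$ of size $k$ that are admissible in $T(v)$.
\end{definition}

In words, $\sigma_v(X)$ adds up the terms of the vertices of $T(v)$ as if all their outer pieces were marked.

A \emph{choice at $v$} is a tuple $(e,k_1,\dots,k_d)$ with $e\in\{0,1\}$ and with every $D[v_j,k_j]$ defined. We require $e=1$ if $v$ is forced, and $e=0$ if $v$ is forbidden or is a block. The \emph{size} of the choice is $e+\sum_jk_j$. We associate with it
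\begin{equation}\label{eq:choice}
s=\sum_{j:k_j=0}n_{v_j},\qquad
y=\sum_{j:k_j=0}f(n_{v_j}),\qquad
x=\bigoplus_{j=1}^dD[v_j,k_j].
\end{equation}

\begin{proposition}\label{prop:D}
The entry $D[v,k]$ is the maximum of $x\oplus t_v(e,s,y)$ over the choices at $v$ of size $k$.
\end{proposition}

\begin{proof}
An admissible set $X$ gives a choice with $k_j=|X_j|$ and with the same $e$, $s$ and $y$. By \eqref{eq:restricted} and Lemma \ref{lem:order}, we have $\sigma_v(X)\preceq x\oplus t_v(e,s,y)$. Conversely, given a choice, take the union of sets that attain the entries $D[v_j,k_j]$, and add $v$ if $e=1$. This set is admissible and has restricted signature $x\oplus t_v(e,s,y)$.
\end{proof}

\subsection{From the Subtrees to a Component}

The \emph{apex} of a non-empty set $X$ is the lowest vertex $z$ with $X\subseteq T(z)$. A set $X\subseteq T(z)$ has apex $z$ exactly when it contains $z$ or meets the subtrees of at least two children of $z$.

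Suppose that $X$ has apex $z$, and let $R$ be a vulnerable meta-node outside $T(z)$. Then $R\notin X$. Exactly one piece of $R$ contains members of $X$, namely the one given by the component of $T_C-R$ that contains $T(z)$. Therefore
\[
\rho_z=\bigoplus_{R\notin T(z)}\tau(R,X)
\]
depends on $z$ but not on $X$.

\begin{proposition}\label{prop:E}
For $k\geq1$, the entry $E[C,k]$ is the maximum of
\[
\rho_z\oplus x\oplus t_z\bigl(e,\ s+|C|-n_z,\ y+f(|C|-n_z)\bigr)
\]
over the following vertices $z$ and choices at $z$. If $C$ has a forced meta-node then $z=r_C$, and otherwise $z$ is any vertex of $T_C$. The choice has size $k$, and it has $e=1$ or at least two positive $k_j$.
\end{proposition}

\begin{proof}
Let $X$ have apex $z$. If $R$ is a meta-node strictly below $z$, then $X\not\subseteq T(R)$, so the outer piece of $R$ contains a member of $X$. Hence the subtree of a child $z_j$ contributes exactly $\sigma_{z_j}(X\cap T(z_j))$ to $\sigma_C(X)$. The vertices outside $T(z)$ contribute $\rho_z$.

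If $z$ is a meta-node, its outer piece contains no member of $X$. This adds $|C|-n_z$ to $s$ and $f(|C|-n_z)$ to $y$. Both amounts are zero when $z=r_C$. If $z$ is a block, its term is $\oo$ in any case.

If $C$ has a forced meta-node, then $r_C$ is forced and every admissible set has apex $r_C$. Otherwise every set admissible in $T(z)$ is admissible in $T_C$. Whether $X\subseteq T(z)$ has apex $z$ depends only on $e$ and on the sizes $k_j=|X\cap T(z_j)|$. So we may optimise within each $T(z_j)$ separately, as in Proposition \ref{prop:D}.
\end{proof}

\section{Computing a BR in Strongly Polynomial Time}

A vertex with many children has exponentially many choices. We deal with them by a knapsack computation, which will also serve to combine the components.

\subsection{The knapsack tables}

Let $O_1,\dots,O_d$ be lists of \emph{options}. An option is a tuple $(k,s,y,x)$, where $k$ and $s$ are non-negative integers, $y$ is a real number and $x$ is a signature. A \emph{$j$-selection} takes one option from each of the first $j$ lists. Its totals $k,s,y,x$ are obtained by adding coordinates, using $\oplus$ for the last one. Its \emph{label} is $(k,s,q)$, where $q$ is the number of its options with positive first coordinate, capped at $2$.

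A \emph{query} consists of a label and a signature $(h,c)$. It asks for a $d$-selection with that label, if there is one, that maximises $x\oplus(h+y,c)$. For $(h,c)=\oo$ this just maximises $x$.

\begin{lemma}\label{lem:knapsack}
Let $L_j$ bound the number of labels of $j$-selections. Assume one of the following.

(i) For each $j$ and each label, the $j$-selections with that label have at most $B$ different totals $x$.

(ii) For each $j$ and each label, they have at most $B$ different totals $y$.

\noindent Then, after $O(B\sum_jL_{j-1}|O_j|)$ arithmetic and dictionary operations, any query can be answered with $O(B)$ further ones.
\end{lemma}

\begin{proof}
We build a table for each $j=0,\dots,d$. Table $0$ holds the empty selection. Table $j$ is obtained by extending each entry of table $j-1$ by each option of $O_j$, and then discarding entries as described below. Selections are stored through back pointers.

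Under (i), for each label and each $x$ we keep one selection with least $y$ and one with greatest $y$. The label and the total $x$ of an extension are determined by those of its prefix and by the new option, and $y$ is additive. So by induction the table holds the true extremes. In a query, the map $y\mapsto(h+y,c)$ is non-increasing if $c\geq0$ and non-decreasing if $c<0$. By Lemma \ref{lem:order}, for fixed $x$ the maximum is attained at one of the two stored selections.

Under (ii), for each label and each $y$ we keep one selection with greatest $x$. By Lemma \ref{lem:order} this selection is at least as good as the discarded ones in every extension and in every query.

In both cases at most $2B$ entries have the same label, and a query scans them.
\end{proof}

We implement the dictionaries by balanced search trees, at a logarithmic cost per operation.

\subsection{Evaluating the recurrences}

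\textbf{The arrays $D$ and $E$.} We process each meta-tree from the leaves upwards. At a vertex $v$, the list $O_j$ consists of the options
\[
(0,\ n_{v_j},\ f(n_{v_j}),\ D[v_j,0])
\qquad\text{and}\qquad
(k,\ 0,\ 0,\ D[v_j,k])\quad(k\geq1)
\]
for which the entry of $D$ is defined. The totals of a $d$-selection are then those of \eqref{eq:choice}.

For fixed $e$ and $s$, the terms in Propositions \ref{prop:D} and \ref{prop:E} have the form $(h+y,c)$. The size of a choice and the condition on the apex can be read from $e$ and the label. The summand $\rho_v$ can be added after maximising, by Lemma \ref{lem:order}. So $O(n^2)$ queries give all the entries $D[v,k]$ and all the candidates with apex $v$ for the entries $E[C,k]$.

\medskip
\noindent
\textbf{Combining the components.} Given $k$, let $\Sigma[M,k]$ be the largest signature of an admissible marking with $M(\Gamma)=M$ and $|\Gamma|=k$. Give each component $C$ the list of options
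\[
(0,\ 0,\ 0,\ E[C,0])
\qquad\text{and}\qquad
(k',\ |C|,\ g(C),\ E[C,k'])\quad(k'\geq1)
\]
for which the entry of $E$ is defined. We apply Lemma \ref{lem:knapsack} twice: once to the fully vulnerable components, whose total $y$ is always $0$, and once to the other components.

For each label $(k_0,m,q)$ of the first instance, let $x_0$ be its largest total $x$. For each $q'\in\{0,1,2\}$, query the second instance with the label $(k-k_0,\,M-1-m,\,q')$ and the signature $\zeta(m,0)$, and add $x_0$ to the optimal value. The two labels together enforce $M(\Gamma)=M$ and $|\Gamma|=k$. The term $\zeta$ depends only on which components are active. Hence, by Proposition \ref{prop:formula} and Lemma \ref{lem:order}, the largest of these sums is $\Sigma[M,k]$. Back pointers give a marking that attains it.

\begin{lemma}\label{lem:B}
In all these applications, Lemma \ref{lem:knapsack} holds with $B=O(n^4)$. If $f$ is integer-valued, it also holds with $B=f(n)+1$. If $f$ is linear, it holds with $B=1$.
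\end{lemma}

\begin{proof}
A list that belongs to a subtree or component with $a$ players has at most $a+1\leq2a$ options. So each application has at most $2n$ options in all. The first coordinate of a total $x$ is $\infty$ or the first coordinate of the signature of one of these options.

The second coordinate of $x$ is a sum of numbers $w(R)(p_R-\lambda)$, over distinct meta-nodes $R$ and with integers $1\leq p_R\leq n$. Since $w(R)\leq|R|$, it has the form $P-\lambda W$ with integers $0\leq W\leq n$ and $0\leq P\leq n^2$. This gives (i) with $B=O(n^4)$.

A total $y$ is a sum of values of $f$ at the sizes of disjoint sets of players. So $0\leq y\leq f(n)$ by \eqref{eq:convex}, which gives (ii) with $B=f(n)+1$ for integer-valued $f$.

Finally, let $f$ be linear. At a vertex of a meta-tree we have $y=f(1)s$. When components are combined we have $y=0$, except in the second instance in scenario (b). There $y=f(1)(s-a_j)$, where $a_j$ is the number of players of $Z_0$ in the first $j$ components, because components that meet $Z_0$ are always active. So $j$ and the label determine $y$.
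\end{proof}

\begin{proposition}\label{prop:time}
For a given scenario, $\lambda$, $M$ and $k$, the signature $\Sigma[M,k]$ and a marking that attains it can be computed with $\Ot(n^3B)$ operations.
\end{proposition}

\begin{proof}
At a vertex $v$ put $N_j=n_{v_1}+\dots+n_{v_j}$. We may take $L_j=3(N_j+1)^2\leq3n(N_j+1)$, and we have $|O_j|\leq2n_{v_j}$. The tables of all the vertices therefore cost
\[
\Ot\Bigl(nB\sum_v\sum_j(N_{j-1}+1)\,n_{v_j}\Bigr).
\]
The products $N_{j-1}n_{v_j}$ count pairs of players in the subtrees of different children of $v$, and no pair is counted twice. The terms $n_{v_j}$ add up to at most $n$ at each of the $O(n)$ vertices. So the double sum is $O(n^2)$.

The queries cost $\Ot(n^2B)$ per vertex. The two final instances have $O(n^2)$ labels, $O(n)$ options and $O(n^2)$ queries, so they cost $\Ot(n^3B)$. The meta-trees and all the values $g(C)$, $\sigma_C(\emptyset)$ and $\rho_z$ can be computed directly with $O(n^3)$ operations.
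\end{proof}

\subsection{The final search}

\begin{theorem}\label{thm:main}
Let $f:\{0,\dots,n\}\to\mathbb{R}_{\geq0}$ be convex with $f(0)=0$, given as a table. Under either the region rule or the node rule, and for arbitrary strategies of the other players, a best response of $u$ against the $f$-opponent can be computed with $\Ot(n^9)$ arithmetic operations and comparisons. For rational $f$, $\alpha$ and $\beta$ the algorithm is strongly polynomial.

If $f$ is integer-valued, then $\Ot(n^5(f(n)+1))$ operations suffice. If $f$ is linear, then $\Ot(n^5)$ suffice. Each bound drops by a factor $n$ when the initial network is connected.
\end{theorem}

\begin{proof}
If $H$ has no vulnerable node, then there is no attack in scenario (a). That scenario is then solved by buying one link to each component $C$ that has $|C|>\alpha$ and no forced meta-node. In every other case there is a region, so Proposition \ref{prop:test} applies.

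Every estimated benefit belongs to the set
\[
\mathcal{B}=\{P/W:\ P,W\in\mathbb{Z},\ 1\leq W\leq n,\ 0\leq P\leq n^2\}.
\]
This set has $O(n^3)$ elements, and we sort it once.

Fix a scenario and $k\in\{0,\dots,n-1\}$. By Proposition \ref{prop:test}, some admissible marking of size $k$ has $b^*\geq\lambda$ exactly when $\Sigma[M,k]\succ\oo$ for some $M\in\{1,\dots,n\}$. By Proposition \ref{prop:time}, this test costs $\Ot(n^4B)$ operations and returns such a marking if one exists. A binary search over $\lambda\in\mathcal{B}$ thus finds an admissible marking of size $k$ with maximum $b^*$, or shows that no admissible marking has size $k$.

We do this for every scenario and every $k$, and return a candidate that maximises $b^*-\alpha(k-|\Lambda|)-i\beta$. By Proposition \ref{prop:scenarios} it is a best response. The total cost is $\Ot(n^5B)$, and we use the smallest $B$ offered by Lemma \ref{lem:B}. If the initial network is connected, then every component of $H$ is active and only $M=n$ has to be tried.

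Apart from the final utilities, every number that occurs is a signed sum of $O(n)$ values of $f$, or a fraction whose numerator and denominator are polynomially bounded in $n$. For rational input, all numbers therefore have polynomial length.
\end{proof}

\begin{corollary}
On any network, a best response against the maximum disruption adversary can be computed with $\Ot(n^7)$ operations. For rational prices and any rational convex $f\geq0$ with $f(0)=0$, one can decide in polynomial time whether a strategy profile is a Nash equilibrium against the $f$-opponent.
\end{corollary}

\begin{proof}
For the first claim take $f(x)=x^2$. For the second, compare the utility of each player with that of her best response.
\end{proof}

\section{Hardness against Concave Opponents}

The $\Ot(n^9)$ algorithm for scenario (a) makes no use of convexity. Convexity matters for a vulnerable player, through Lemma \ref{lem:swap}. Without it she may enlarge her own region so as to make it a less attractive target, and choosing how to do so is hard.

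\begin{theorem}\label{thm:hard}
Fix a rational $0<\gamma<1$ and let $f(x)=x^\gamma$. Under either rule, it is NP-hard to decide whether $u$ has a strategy of positive utility, and to compute a best response. This holds even when the initial network is connected.
\end{theorem}

\begin{proof}
We reduce from the NP-complete problem of deciding whether a graph $(V,E)$ has a clique of size $k$ \cite{Karp}. We may assume that $3\leq k<|V|$.

\medskip
\noindent\emph{The parameters.} Put $\nu=|V|+|E|$, $\kappa=\binom{k}{2}$ and $h=(4\nu)^{\lceil1/(1-\gamma)\rceil}$. For $x\geq h$ we have
\begin{equation}\label{eq:flat}
f(x+\nu)-f(x)\leq\gamma\nu h^{\gamma-1}<\tfrac14 .
\end{equation}
In particular, consecutive values of $f$ beyond $h$ differ by less than $1/4$. So $f$ comes within $1/8$ of $f(h)+\kappa-3/8$ at some integer. This integer is at most $(f(h)+\kappa)^{1/\gamma}$, which is polynomial in $\nu$. By evaluating $f$ to constant precision, we find in polynomial time an integer $t$ with
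\begin{equation}\label{eq:t}
f(h)+\kappa-\tfrac58\ \leq\ f(t)\ \leq\ f(h)+\kappa-\tfrac18 .
\end{equation}
Since $\kappa\geq3$, inequalities \eqref{eq:flat} and \eqref{eq:t} give $t>h+\nu$.

\medskip
\noindent\emph{The network.} The players other than $u$ are:
\begin{itemize}
\item one vulnerable player for each vertex in $V$;
\item one immunised player for each edge in $E$, who buys links to its two endpoints;
\item a path of $h$ immunised players, one of whom buys links to $u$ and to all of $V$;
\item a path of $t-h-\nu$ vulnerable players, one of whom buys a link to $u$.
\end{itemize}
Then $n=t+1$ and the initial network is connected. Set $\alpha=t/(k+1)$ and $\beta=n$.

\medskip
\noindent\emph{The strategies of $u$.} At least one player is always destroyed, so the benefit is at most $t$. A strategy of positive utility must therefore have $i=0$ and $|S|\leq k$. Consider any strategy with $i=0$ and $|S|\leq k$. Put $X=S\cap V$, and let $e(X)$ be the number of edges of $E$ inside $X$.

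The region $Z$ consists of $u$, the vulnerable path and $X$. The other regions are the single players $v\in V\setminus X$, and there is at least one of them. Deleting such a player leaves the network connected, so $\Delta(v)=f(t)$ and $p(v)=t$. Deleting $Z$ leaves $e(X)$ isolated players and one further component, of size between $h$ and $h+\nu$. By \eqref{eq:flat},
\[
f(h)+e(X)\ \leq\ \Delta(Z)\ \leq\ f(h)+e(X)+\tfrac14 .
\]

If $X$ is a clique of size $k$, then \eqref{eq:t} gives $\Delta(Z)\geq f(t)+1/8$. So $u$ survives, and her utility is $t-k\alpha>0$. Otherwise $e(X)\leq\kappa-1$, and \eqref{eq:t} gives $\Delta(Z)\leq f(t)-1/8$. Then $u$ is destroyed and her utility is at most $0$.

Hence $u$ has a strategy of positive utility exactly when there is a clique of size $k$. In that case every best response links to such a clique.
\end{proof}

The gap of $1/8$ leaves room for rounding: the reduction remains valid if each value of $f$ is replaced by a rational within $1/(32n)$ of it. So the problem of Theorem \ref{thm:main}, with $f$ given as a rational table, is NP-hard once the assumption of convexity is removed.

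\end{document}
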